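# Robust Pure Distribution Privacy at a Log-Concave Model Is Close to Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Distribution privacy hides global properties of a dataset by relying on a model of the data. Chen and Ohrimenko showed that a modeling error of size $W$ in $\infty$-Wasserstein distance can be tolerated by adding Laplace noise, which gives differential privacy at sensitivity $W$. We prove a converse for pure privacy and log-concave models. If a mechanism applied to a query stays $(\epsilon,0)$-private under every such error, then for each $\kappa\le1$ some $\kappa$-differentially private mechanism agrees with it, except with probability $20(e^\epsilon-1)/\kappa$ under the model. This holds in every dimension and norm, and for every task. Examples show that the rate is optimal for $\epsilon\le\kappa$, and that neither log-concavity nor purity can be dropped.

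We then bound the error that robustness costs. For Gaussian models of large variance, the Laplace correction has the optimal leading constant as the dimension grows and $\epsilon\to0$. For every log-concave model, resampling from the model is an optimal pure correction, up to constant factors in privacy and error and an additive $O(W/\epsilon)$.

## 1 INTRODUCTION

A curator who publishes statistics may wish to conceal a property of the whole dataset, such as the share of its records that come from some group. Distribution privacy (Kawamoto and Murakami, 2019) describes each value of the property by a data distribution and asks that the outputs under these distributions be indistinguishable. Mechanisms can then count the randomness of the data toward privacy and add little noise.

These distributions are rarely known exactly. Chen and Ohrimenko (2023, Section 4.4) give a remedy for additive mechanisms on queries in $\mathbb R^m$. Suppose that the true law of the query is within $\infty$-Wasserstein distance $W$ of the modeled law, in the $L_1$ norm. Adding Laplace noise of scale $W/\lambda$ to each coordinate restores privacy, with $\epsilon$ increased by $2\lambda$. We call this step the *Laplace correction*. Its expected $L_1$ error is $mW/\lambda$.

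The correction appears to do much more than is required. It hides a shift of size $W$ at every input, whereas robustness asks only that shifts be hidden after averaging over the model. One might hope that a smooth model with large variance would absorb most of the cost. We show that it does not. Throughout, mechanisms access the data through the query, which may be the whole dataset.

- **Robustness forces differential privacy.** At a log-concave model, every robustly pure private mechanism is close, on average over the model, to one that is differentially private at all inputs (Theorem 3.1). The bound does not depend on the dimension, the norm or the output space. Average-case lower bounds for differential privacy therefore transfer to robust distribution privacy, for every bounded loss.
- **The Laplace correction is asymptotically optimal for spread-out models.** As the variance of a Gaussian model grows, robust $(2\lambda,0)$-privacy requires error at least $(m-1)W/(e^\lambda-1)$. In the $L_1$ norm, error $\Omega(mW/(\epsilon+\delta))$ is needed for all small $\epsilon$ and $\delta$ (Theorem 4.1).
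- **One explicit correction is nearly optimal at every log-concave model.** It competes with the best pure correction for that model, losing a factor of 8 in $\lambda\le1$, a factor of 31 in error, and an additive $4W/\lambda$ (Theorem 4.2). It can improve on the Laplace correction by a factor of order $m$.

## 2 PRIVACY FRAMEWORK

Fix a norm $\|\cdot\|$ on $\mathbb R^m$ and a radius $W>0$. A mechanism $\mathcal M$ is a Markov kernel from query values in $\mathbb R^m$ to a Polish space. We write $\mathcal M(x,S)$ for the probability that input $x$ gives an output in $S$, and $\mathcal M[f]$ for the output law when the input has law $f$. If the outputs lie in $\mathbb R^m$, the *error under $f$* is $\mathbb E\|\mathcal M(X)-X\|$ with $X\sim f$.

For finite measures of equal mass, $W_\infty(\rho,\rho')\le r$ means that some coupling is supported on $\{\|x-x'\|\le r\}$. A distribution is *log-concave* if it has a log-concave density on the affine hull of its support. All Gaussians are log-concave. Closed balls are denoted by $B(x,r)$.

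### 2.1 Differential Privacy

We use the metric form of differential privacy (Dwork et al., 2006; Chatzikokolakis et al., 2013).

**Definition 2.1.** A mechanism is *$\kappa$-differentially private at scale $W$* if, for all $x,x'\in\mathbb R^m$ and all events $S$,
$$\mathcal M(x,S)\le e^{\kappa\|x-x'\|/W}\,\mathcal M(x',S).$$

### 2.2 Robust Distribution Privacy

Let $\Psi\subseteq\Theta\times\Theta$ be a symmetric set of protected pairs, and let $\tilde f_\theta$ be the modeled law of the query in scenario $\theta$.

**Definition 2.2.** A mechanism is *robustly $(\epsilon,\delta)$-private* if
$$\mathcal M[f](S)\le e^\epsilon\mathcal M[f'](S)+\delta$$
for all $S$, all $(\theta,\theta')\in\Psi$, and all $f,f'$ with $W_\infty(f,\tilde f_\theta)\le W$ and $W_\infty(f',\tilde f_{\theta'})\le W$.

The following notion isolates the part of this requirement that concerns modeling error.

**Definition 2.3.** A mechanism is *$\lambda$-stable at $\mu$* if $e^{-\lambda}\mathcal M[\mu]\le\mathcal M[f]\le e^\lambda\mathcal M[\mu]$ whenever $W_\infty(f,\mu)\le W$.

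A robustly $(\epsilon,0)$-private mechanism is $2\epsilon$-stable at each model in a protected pair: compare both laws with the other model of the pair.

In the other direction, integrating over a coupling shows that a $\lambda$-differentially private mechanism is $\lambda$-stable at every $\mu$. Adding independent noise does not increase $W_\infty$. So if an additive mechanism is $(\epsilon,\delta)$-private for the models, then following it with any $\lambda$-differentially private mechanism gives robust $(\epsilon+2\lambda,e^\lambda\delta)$-privacy. This is the argument of Chen and Ohrimenko, who apply it with Laplace noise.

### 2.3 Relation to Earlier Work

Song et al. (2017), Zhang et al. (2022) and Pierquin et al. (2024) bound the privacy lost when a model is wrong in max-divergence or Rényi divergence. Wang et al. (2018) give upper bounds on the utility lost by protecting a neighborhood of a learned distribution. Like the Laplace correction, these results are sufficient conditions. We know of no earlier converse for Wasserstein modeling error.

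Differential privacy is known to follow from other requirements. Kifer and Machanavajjhala (2014) obtain it by protecting all independent priors, and Bai et al. (2026) obtain a form of it from composability. Asi et al. (2023) and Hopkins et al. (2023) build private estimators from ones that tolerate many corruptions. Borgs et al. (2018) extend a mechanism that is already private on a subset of inputs, and we borrow their normalization step. Our hypothesis concerns one model and one radius, and it holds only on average. In particular, it supplies no group privacy, which the packing bounds of Hardt and Talwar (2010) require.

We recover control at larger radii from displacement convexity (McCann, 1997). Related principles include the equivalence of isoperimetry and concentration under convexity (Milman, 2009), Plünnecke's inequality for sumsets (see Ruzsa, 1989), and dimension-free Lipschitz approximation of Sobolev functions (Ambrosio et al., 2018). Pure privacy calls for an approximation whose *logarithm* is Lipschitz, in an arbitrary norm. Lemma 3.3 provides it.

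## 3 ROBUSTNESS FORCES DIFFERENTIAL PRIVACY

Define the *disagreement* of two mechanisms under $\mu$ by
$$d_\mu(\mathcal M,\mathcal M')=\int \mathrm{TV}\big(\mathcal M(x,\cdot),\mathcal M'(x,\cdot)\big)\,d\mu(x).$$
This is the least probability with which their outputs can be made to differ on a common input drawn from $\mu$.

**Theorem 3.1.** *Let $\mu$ be log-concave and $\lambda>0$. Suppose that there is a distribution $P$ with $\mathcal M[f]\le e^\lambda P$ whenever $W_\infty(f,\mu)\le W$. Then, for every $\kappa\in(0,1]$, there is a mechanism $\mathcal M'$ that is $\kappa$-differentially private at scale $W$ and satisfies*
$$d_\mu(\mathcal M,\mathcal M')\le\frac{20(e^\lambda-1)}{\kappa}.$$

The hypothesis holds for every mechanism that is $\lambda$-stable at $\mu$. It also holds for every robustly $(\epsilon,0)$-private mechanism, with $\lambda=\epsilon$, $\mu=\tilde f_\theta$ and $P=\mathcal M[\tilde f_{\theta'}]$ for a protected pair $(\theta,\theta')$.

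**Corollary 3.1.** *Let $\mu$ be log-concave, and fix a measurable loss of the input and output with values in $[0,1]$. Let $R_{\rm st}(\lambda)$ and $R_{\rm dp}(\kappa)$ be the least expected losses under $\mu$ of $\lambda$-stable and of $\kappa$-differentially private mechanisms. For $\lambda>0$ and $\kappa\in(0,1]$,*
$$R_{\rm dp}(\kappa)-\frac{20(e^\lambda-1)}{\kappa}\le R_{\rm st}(\lambda)\le R_{\rm dp}(\lambda).$$

The first inequality holds because expected losses differ by at most the disagreement. The second holds because differential privacy implies stability.

### 3.1 Moving Mass in Small Steps

For a Borel function $g:\mathbb R^m\to[0,1]$, put
$$V(g)=\sup\Big\{\int g\,df-\int g\,d\mu\ :\ W_\infty(f,\mu)\le W\Big\}.$$
This quantity describes moves of length $W$. To control longer moves, we cut them into short ones without letting mass accumulate on the way. The next lemma is a $W_\infty$ form of displacement convexity, proved in Appendix A.

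**Lemma 3.1.** *Let $\mu$ be log-concave and $\tau>0$. Let $\rho_0\le\mu$ and $\rho_1\le\tau\mu$ be compactly supported measures of equal mass with $W_\infty(\rho_0,\rho_1)\le r$. They have a coupling, supported on $\{\|x-x'\|\le r\}$, whose image $\rho_t$ under $(x,x')\mapsto(1-t)x+tx'$ satisfies $\rho_t\le\tau^t\mu$ for all $t\in[0,1]$.*

**Lemma 3.2.** *In Lemma 3.1, suppose that $r\le NW$ for a positive integer $N$. For each integer $0\le l<N$,*
$$\int g\,d(\rho_{l/N}-\rho_1)\le V(g)\sum_{i=l+1}^N\tau^{i/N}.$$

*Proof.* Suppose that $\rho\le a\mu$ and $W_\infty(\rho',\rho)\le W$. Then $f=\mu-\rho/a+\rho'/a$ is a distribution with $W_\infty(f,\mu)\le W$, so $\int g\,d(\rho'-\rho)\le aV(g)$. Apply this with $\rho=\rho_{i/N}$, $\rho'=\rho_{(i-1)/N}$ and $a=\tau^{i/N}$, and sum over $i$. ∎

### 3.2 Approximation by Log-Lipschitz Functions

Let $\mathcal C_\beta$ be the convex cone of functions $h\ge0$ on $\mathbb R^m$ such that $h(x)\le e^{\beta\|x-x'\|}h(x')$ for all $x,x'$.

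**Lemma 3.3.** *Let $\mu$ be log-concave, let $n$ be a positive integer, and let $\beta=2/(nW)$. Every Borel $g:\mathbb R^m\to[0,1]$ satisfies*
$$\inf_{h\in\mathcal C_\beta}\int|g-h|\,d\mu\le 3.7\,n\,V(g).$$

By duality, poor approximation is witnessed by a transport plan in which mass thins out exponentially with the distance it travels. Lemma 3.2 bounds the contribution of each distance scale by $O(nV(g))$, but there is no bound on the number of scales. We therefore merge the scales from the longest to the shortest, choosing a new coupling after each merge.

*Proof.* Replacing $h$ by $\min(h,1)$ keeps it in $\mathcal C_\beta$ and does not increase $|g-h|$. It thus suffices to prove the bound with the integral restricted to an arbitrary closed ball $\Omega$, and then to let $\Omega$ grow. Let $D$ be the distance from $g$ to $\mathcal C_\beta$ in $L^1(\mu|_\Omega)$.

*Step 1: a transport plan.* By the Hahn–Banach theorem, there is a function $\varphi$ with $|\varphi|\le1$ such that $\int_\Omega\varphi g\,d\mu=D$ and $\int_\Omega\varphi h\,d\mu\le0$ for all $h\in\mathcal C_\beta$. Put $\alpha=\varphi_+\mu|_\Omega$ and $\omega=\varphi_-\mu|_\Omega$. Then $\alpha,\omega\le\mu$, and $\int h\,d\alpha\le\int h\,d\omega$ for all $h\in\mathcal C_\beta$.

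We claim that some measure $\pi$ on $\Omega\times\Omega$ with first marginal $\alpha$ satisfies
$$\int e^{\beta\|x-x'\|}\psi(x')\,d\pi(x,x')\le\int\psi\,d\omega\tag{1}$$
for all continuous $\psi\ge0$ on $\Omega$. For a fixed $\psi$, the minimum of the left side over $\pi$ is $\int h_\psi\,d\alpha$, where
$$h_\psi(x)=\min_{x'\in\Omega}e^{\beta\|x-x'\|}\psi(x').$$
This function lies in $\mathcal C_\beta$ and is at most $\psi$ on $\Omega$. Hence $\int h_\psi\,d\alpha\le\int h_\psi\,d\omega\le\int\psi\,d\omega$. The admissible measures $\pi$ form a weakly compact convex set, and the difference of the two sides of (1) is continuous and affine in each of $\pi$ and $\psi$. The minimax theorem gives one $\pi$ that works for all $\psi$.

*Step 2: distance scales.* Put $r=nW$, so that $\beta r=2$. Let $\pi_0$ be the restriction of $\pi$ to $\|x-x'\|\le r$. For $j\ge1$, let $\pi_j$ be its restriction to $2^{j-1}r<\|x-x'\|\le2^jr$. Choose $J\ge2$ such that $\pi_j=0$ for $j>J$.

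Let $\alpha_j,\omega_j$ be the marginals of $\pi_j$, and put $q_j=\exp(-2^j)$. By (1),
$$\sum_{j}\omega_j\le\omega\le\mu,\qquad \omega_j\le q_j\mu\quad(j\ge1).$$
Since $g\ge0$, it follows that
$$D=\int g\,d(\alpha-\omega)\le\sum_{j=0}^J\int g\,d(\alpha_j-\omega_j).\tag{2}$$

*Step 3: merging.* Write $\alpha_{\ge j}=\sum_{i\ge j}\alpha_i$, which is at most $\mu$. We construct measures $\nu_J,\dots,\nu_1$ with
$$W_\infty(\alpha_{\ge j},\nu_j)\le2^jr,\qquad\nu_j\le3q_j\mu.\tag{3}$$
Start with $\nu_J=\omega_J$. Given $\nu_j$ with $j\ge2$, apply Lemma 3.1 to $\alpha_{\ge j}$ and $\nu_j$ with $\tau=3q_j$, and let $\nu_j'$ be the measure at time $1/2$. Then
$$W_\infty(\alpha_{\ge j},\nu_j')\le2^{j-1}r,\qquad\nu_j'\le\sqrt3\,q_{j-1}\mu.$$
Set $\nu_{j-1}=\nu_j'+\omega_{j-1}$. This satisfies (3), because $W_\infty(\alpha_{j-1},\omega_{j-1})\le2^{j-1}r$ and $\sqrt3+1\le3$. The construction gives the identity
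$$\sum_{j=0}^J(\alpha_j-\omega_j)=(\alpha_0-\omega_0)+(\alpha_{\ge1}-\nu_1)+\sum_{j=2}^J(\nu_j'-\nu_j).\tag{4}$$

*Step 4: summation.* We integrate $g$ against each term of (4) and use Lemma 3.2.

- For the first term, take $N=n$ and $\tau=1$. It contributes at most $nV(g)$.
- For the second, take $N=2n$ and $\tau=3q_1<1$. It contributes at most $2nV(g)$.
- For the term of index $j\ge2$, use the path from Step 3 with $N=2^jn$ and $l=N/2$. It contributes at most $2^{j-1}n\sqrt3\,q_{j-1}V(g)$.

By (2),
$$D\le nV(g)\Big(3+\sqrt3\sum_{i\ge1}2^ie^{-2^i}\Big)\le3.7\,nV(g),$$
since the last sum is less than $0.35$. ∎

### 3.3 Proof of Theorem 3.1

Suppose first that there are finitely many outputs $y$, and let $g_y(x)=\mathcal M(x,\{y\})$. The hypothesis gives $V(g_y)\le e^\lambda P(y)-\int g_y\,d\mu$, so
$$\sum_yV(g_y)\le e^\lambda-1.\tag{5}$$
This is where purity is used, since different outputs may call for different perturbations $f$.

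Take $n=\lceil4/\kappa\rceil\le5/\kappa$, so that $\beta=2/(nW)\le\kappa/(2W)$. By Lemma 3.3, there are functions $h_y\in\mathcal C_\beta$ with
$$\sum_y\int|g_y-h_y|\,d\mu<\frac{19(e^\lambda-1)}{\kappa}.$$
After adding a small constant, we may assume that they are positive. Put $H=\sum_yh_y$ and $\mathcal M'(x,\{y\})=h_y(x)/H(x)$. Both $\ln h_y$ and $\ln H$ are $\beta$-Lipschitz, so $\mathcal M'$ is $\kappa$-differentially private at scale $W$. At each input,
$$\mathrm{TV}(\mathcal M,\mathcal M')\le\tfrac12\sum_y|g_y-h_y|+\tfrac12|H-1|\le\sum_y|g_y-h_y|.$$
This proves the finite case with the constant 19.

Now consider a general output space. Moving all the mass of $B(x,W)$ to $x$ shows that $\mu(B(x,W))\,\mathcal M(x,\cdot)\le e^\lambda P$. Hence $\mathcal M(x,\cdot)\ll P$ for each $x$ in the support of $\mu$.

Take increasingly fine finite partitions that generate the Borel sets of the output space. Let $\mathcal M_l$ record the cell of the $l$th partition that contains the output, and then sample from $P$ conditioned on that cell, with an arbitrary rule on null cells. By martingale convergence of the densities and dominated convergence, $d_\mu(\mathcal M,\mathcal M_l)\to0$. Choose $l$ so that this disagreement is at most $(e^\lambda-1)/\kappa$. Apply the finite case to the recorded cell, and follow the resulting mechanism by the same sampling step. That step preserves differential privacy and does not increase disagreement. ∎

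### 3.4 Limits of the Theorem

**Example 3.1 (The rate is optimal).** Let $\lambda\le\kappa\le1$, let $\mu$ be uniform on $[-W/\lambda,W/\lambda]$, and let $\mathcal M$ report whether $x>0$. Under any admissible $f$, each answer has probability at most $(1+\lambda)/2$, so the hypothesis holds. For $0<x\le W/(2\kappa)$, the probabilities that a $\kappa$-differentially private mechanism answers wrongly at $x$ and at $-x$ sum to at least $1/e$. Its disagreement with $\mathcal M$ is therefore at least $\lambda/(4e\kappa)$.

**Example 3.2 (Log-concavity is needed).** Let $\mu$ be uniform on $\{-2W,2W\}$, with the same $\mathcal M$. This mechanism is $0$-stable. Its disagreement with every $\kappa$-differentially private mechanism is at least $e^{-4\kappa}/2$.

**Example 3.3 (Purity is needed).** We use the hashing idea of Impagliazzo et al. (1989). Let $\mu$ be uniform on $[0,2NW)$, and put $c(x)=\lfloor x/W\rfloor$. The mechanism draws independent uniform signs $(s_i)_{i\in\mathbb Z}$ and outputs all of them, followed by the bit $s_{c(x)}$.

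An admissible $f$ gives each cell $\{c(x)=i\}$ a mass $f_i\le3/(2N)$. The total variation distance between $\mathcal M[f]$ and the law in which the last bit is independent and uniform is
$$\tfrac12\,\mathbb E\Big|\sum_if_is_i\Big|\le\tfrac12\sqrt{3/(2N)}.$$
So when both models equal $\mu$, the mechanism is robustly $(0,\sqrt{3/(2N)})$-private.

Pair each $x$ with $x'=x\pm W$ by exchanging cells $2i$ and $2i+1$. The event that the last bit equals $s_{c(x)}$ has probability $1$ on input $x$ and $1/2$ on input $x'$. A $\kappa$-differentially private mechanism with disagreement $d$ therefore satisfies $1-d\le e^\kappa(1/2+d)$. Thus $d\ge1/4-O(\kappa)$, however large $N$ is.

## 4 OPTIMAL CORRECTIONS

We now turn to releasing the query itself. The lower bounds require accuracy only under the modeled distributions. Proofs of the two theorems are in Appendix B.

### 4.1 The Laplace Correction

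**Theorem 4.1.** *Let the protected pair have models $\tilde f_i=\mathcal N(v_i,\sigma^2\Sigma)$ for $i=1,2$, with $v_1,v_2$ and $\Sigma\succ0$ fixed. Let $D_\sigma$ be the infimum, over robustly $(\epsilon,\delta)$-private mechanisms, of the larger of the errors under the two models.*

*(a) If $\delta=0$, $\epsilon>0$ and $m\ge2$, then in every norm*
$$\liminf_{\sigma\to\infty}D_\sigma\ge\frac{(m-1)W}{e^{\epsilon/2}-1}.$$

*(b) If $0<\epsilon+2\delta\le1/2$, then in the $L_1$ norm*
$$\liminf_{\sigma\to\infty}D_\sigma\ge\frac{mW}{8(\epsilon+2\delta)}.$$

If $v_1=v_2$, the exact answer is perfectly private for the models, and the Laplace correction gives robust $(\epsilon,0)$-privacy with $L_1$ error $2mW/\epsilon$. The ratio of this error to the bound in (a) tends to 1 as $m\to\infty$ and $\epsilon\to0$. Thus no correction with error $mW/\lambda$ can replace the 2 in $\epsilon+2\lambda$ by a smaller universal constant.

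### 4.2 Correction by Resampling

A model can reduce the cost by being concentrated. Given a model $\mu$, define the *resampling correction* by
$$\mathcal R(x,dy)\propto\exp\big(-4\lambda\|x-y\|/W\big)\,\mu(dy).$$
This is the exponential mechanism of McSherry and Talwar (2007), with the model as its base measure. When $\mu$ is log-concave, it draws one sample from a log-concave distribution.

Let $D_\mu(\lambda)$ be the infimum of the error under $\mu$ over all mechanisms that are $\lambda$-stable at $\mu$. By Section 2.2, every robustly $(\epsilon,0)$-private mechanism has error at least $D_\mu(2\epsilon)$ under each protected model $\mu$.

**Theorem 4.2.** *Let $\mu$ be log-concave and $\lambda\in(0,1]$. The mechanism $\mathcal R$ is $8\lambda$-differentially private at scale $W$. Its error under any distribution $\nu$ is at most*
$$31\,D_\mu(\lambda)+4W/\lambda+7\,W_1(\nu,\mu),$$
*where $W_1$ is the 1-Wasserstein distance.*

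Since $\mathcal R$ is differentially private, it can replace the Laplace step in the argument of Section 2.2. The last term accounts for the modeling error, the noise already added, and any distance between $\mu$ and the model of the actual scenario.

### 4.3 Variant for Gaussian Models

For a Gaussian model, the factor of 8 can be moved from the privacy parameter to the error. Translate so that $\mu$ is centered, draw $G\sim\mu$ independently, and output
$$8\,\mathcal R\Big(\frac{x+\sqrt{63}\,G}{8}\Big)-\sqrt{63}\,G.$$
For each fixed $G$, this is $\lambda$-differentially private at scale $W$. When $x\sim\mu$, the argument of $\mathcal R$ also has law $\mu$. The error under $\mu$ is therefore at most $248\,D_\mu(\lambda)+32W/\lambda$, for every covariance and every norm.

**Example 4.1.** Take the $L_1$ norm, $\mu=\mathcal N(0,\mathrm{diag}(\sigma_k^2))$ with all $\sigma_k>0$, and $\lambda\le1$. Put $s_k=\min(\sigma_k,W/\lambda)$. For a universal $c>0$,
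$$c\sum_ks_k-W/\lambda\le D_\mu(\lambda)\le\sum_ks_k.$$
For the upper bound, add Laplace noise to the coordinates with $\sigma_k>W/\lambda$ and report zero for the rest.

For the lower bound, note that $\mathcal R$ acts on the coordinates independently. If $|x_k|\le\sigma_k$, the output density of coordinate $k$ is at least $e^{-6}$ times its maximum throughout $[x_k-s_k,x_k+s_k]$. That maximum is thus at most $e^6/(2s_k)$, and the coordinate has error $\Omega(s_k)$. Now apply Theorem 4.2 with $\nu=\mu$.

In this example the cost of robustness grows with the variance of the data until it reaches the Laplace rate. If $\sum_ks_k=O(W/\lambda)$, resampling improves on that rate by a factor of order $m$.

## 5 CONCLUDING REMARKS

At a log-concave model, pure privacy under Wasserstein modeling error requires a mechanism to be close to a differentially private one. For releasing the query, this cost is the Laplace rate when a Gaussian model is spread out, and it is nearly attained by resampling at every log-concave model.

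Two questions remain. We do not know whether the loss in the privacy parameter in Theorem 4.2 can be removed for all log-concave models, as it can for Gaussians. For $\delta>0$, Example 3.3 rules out closeness of the mechanisms, but their optimal errors might still be comparable.

## A DISPLACEMENT INTERPOLATION

We use two standard facts. Let $\rho_0,\rho_1$ be compactly supported, absolutely continuous measures of equal positive mass, and let $p_0$ be the density of $\rho_0$.

**Fact A.1** (Gangbo and McCann, 1996; Ambrosio et al., 2008, Theorems 6.2.4 and 6.2.7). Let $c\ge0$ be smooth and even, with positive definite Hessian. The coupling that minimizes $\int c(x'-x)$ is unique and is induced by a map $T$. On a set of full $\rho_0$-measure:

- $T$ is injective and approximately differentiable;
- $\nabla T$ is diagonalizable with nonnegative eigenvalues;
- exchanging the images of two points does not lower their total cost.

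**Fact A.2** (Ambrosio et al., 2008, Lemma 5.5.3). Let $S$ be injective and approximately differentiable on a set of full $\rho_0$-measure. The image of $\rho_0$ under $S$ is absolutely continuous if and only if $\det\nabla S\ne0$ holds $\rho_0$-almost everywhere. In that case, its density at $S(x)$ is $p_0(x)/|\det\nabla S(x)|$.

*Proof of Lemma 3.1.* We adapt McCann's argument. The claim is trivial if the measures vanish or $\mu$ is a point mass. Otherwise, work in the affine hull of the support of $\mu$, where $\mu$ has a log-concave density $p$.

Take any cost $c$ as in Fact A.1, with optimal map $T$. For $0<t<1$, put $T_t(x)=(1-t)x+tT(x)$. This map is injective on the set in Fact A.1. Indeed, suppose that $T_t(x)=T_t(\bar x)$ with $x\ne\bar x$. Then the displacements $z=T(x)-x$ and $\bar z=T(\bar x)-\bar x$ differ. Exchanging the images replaces them by $(1-t)z+t\bar z$ and $tz+(1-t)\bar z$, which lowers the cost by strict convexity.

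Applying the weighted AM–GM inequality to each eigenvalue gives $\det\nabla T_t\ge(\det\nabla T)^t$, and $\det\nabla T>0$ by Fact A.2. Let $p_t$ be the density of the image of $\rho_0$ under $T_t$. By Fact A.2 and log-concavity, for $\rho_0$-almost every $x$,
$$p_t(T_tx)\le p_0(x)^{1-t}p_1(Tx)^t\le\tau^tp(x)^{1-t}p(Tx)^t\le\tau^tp(T_tx).$$
So the optimal coupling for every such cost satisfies $\rho_t\le\tau^t\mu$.

It remains to bound the displacement. Let $u_1,u_2,\dots$ be dense in the unit ball of the dual norm, and let $\pi_n$ be the optimal coupling for
$$c_n(z)=\|z\|_2^2+\frac{e^{-nr}}{n}\sum_{i\le n}\cosh\big(n\langle u_i,z\rangle\big).$$
A coupling supported on $\{\|x-x'\|\le r\}$ has cost at most a constant $C$ independent of $n$. Hence, for $i\le n$ and $s>0$,
$$\pi_n\{|\langle u_i,x'-x\rangle|>r+s\}\le2Cne^{-ns}.$$
Any weak subsequential limit of $(\pi_n)$ is therefore a coupling supported on $\{\|x-x'\|\le r\}$. The inequalities $\rho_t\le\tau^t\mu$ pass to this limit. ∎

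## B ADDITIONAL PROOFS

Rounding the output to a fine countable grid preserves privacy and stability, and changes the error by an arbitrarily small amount. We may therefore assume that the outputs form a countable set.

### B.1 Proof of Theorem 4.1

*(a)* Put $k=m-1$. Let $p_i$ be the density of $\tilde f_i$, and let
$$a_i(z)=\sup_{\|u\|\le W}|\ln p_i(z+u)-\ln p_i(z)|.$$
Fix an output $y$ and write $R=\|z-y\|$. We use two perturbations, whose densities we compute in polar coordinates for the norm, centered at $y$.

The first moves each point a distance $W$ toward $y$, stopping at $y$. Away from $y$, the image of $\tilde f_i$ has density at least
$$e^{-a_i(z)}p_i(z)(1+W/R)^k\ge e^{-a_i(z)}p_i(z)(1+kW/R).$$
The second moves each point a distance $W$ away from $y$. The image of $\tilde f_j$ has density at most
$$e^{a_j(z)}p_j(z)(1-W/R)_+^k\le e^{a_j(z)}p_j(z)\frac{R}{R+kW}.$$

Apply robust privacy to these two distributions and the event $\{y\}$. Then sum over $y$ and over $(i,j)\in\{(1,2),(2,1)\}$. To express the result, let $I$ be uniform on $\{1,2\}$, let $X\sim\tilde f_I$, and now put $a=a_I(X)$ and $R=\|X-\mathcal M(X)\|$. We obtain
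$$\mathbb E\big[e^{-a}(1+kW/R)\big]\le e^\epsilon\,\mathbb E\Big[e^a\frac R{R+kW}\Big].\tag{6}$$

Let $D=\mathbb ER$. It is positive by (6), and we may assume that it is finite. Put $t=1+kW/D$ and $\eta=\mathbb E(e^a-1)\ge\mathbb Ea$. By Jensen's inequality, the left side of (6) is at least $e^{-\eta}t$, and the right side is at most $e^\epsilon(1/t+\eta)$. Thus
$$t^2\le e^{\epsilon+\eta}(1+\eta t).$$
We have $a=O(\|G\|_2/\sigma+1/\sigma^2)$ for a standard Gaussian vector $G$. So $\eta$, which does not depend on the mechanism, tends to zero as $\sigma\to\infty$. Hence $t\le e^{\epsilon/2}+o(1)$, which is the claim.

*(b)* Put $s=W/(\epsilon+2\delta)\ge2W$. For $u\in\mathbb R$, let
$$\zeta(u)=\mathrm{dist}(u,2s\mathbb Z)/s\in[0,1],\qquad\chi(u)=\mathrm{sign}(\zeta(u)-1/2).$$
On each interval $[js,(j+1)s]$, let $T_\pm$ be the monotone map that takes density $1$ to density $1\pm2W\chi/s$. The cumulative masses differ by at most $W$, so $T_\pm$ moves each point by at most $W$.

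Fix a coordinate $k$. Apply $T_+$ to that coordinate under $\tilde f_1$ to obtain $f_+$, and apply $T_-$ under $\tilde f_2$ to obtain $f_-$. As $\sigma\to\infty$, both models are within $o(1)$ in total variation of the measure obtained from $\tilde f_1$ by averaging coordinate $k$ over each interval. Consequently, in total variation,
$$f_+-f_-=(4W/s)\,\chi(x_k)\,\tilde f_1+o(1).$$

Privacy in both directions gives
$$\mathrm{TV}(\mathcal M[f_+],\mathcal M[f_-])\le\frac{e^\epsilon-1+2\delta}{e^\epsilon+1}\le\frac\epsilon2+\delta=\frac W{2s}.$$
Let $X\sim\tilde f_1$ and $Y=\mathcal M(X)$. The function $\zeta$ is $1/s$-Lipschitz, and $\chi\zeta$ has mean $1/4$ over a period. Testing the output with $\zeta(y_k)$ therefore gives
$$\frac W{2s}\ge\frac{4W}s\,\mathbb E[\chi(X_k)\zeta(Y_k)]-o(1)\ge\frac{4W}s\Big(\frac14-\frac{\mathbb E|Y_k-X_k|}s\Big)-o(1).$$
So $\mathbb E|Y_k-X_k|\ge s/8-o(1)$, uniformly over mechanisms. Summing over $k$ completes the proof. ∎

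### B.2 Proof of Theorem 4.2

Put $b=\lambda/W$ and $Z_\beta(x)=\int e^{-\beta\|x-z\|}\,d\mu(z)$. The function $\ln Z_\beta$ is $\beta$-Lipschitz, which gives the privacy claim. Define
$$\ell(x)=\frac1b\ln\frac{Z_{3b}(x)}{Z_{4b}(x)}.$$
This function is $7$-Lipschitz. Since $\mathbb E\,e^{b\|\mathcal R(x)-x\|}=e^{b\ell(x)}$, Jensen's inequality shows that the expected error of $\mathcal R$ at $x$ is at most $\ell(x)$. It therefore suffices to prove that $\int\ell\,d\mu\le31D+4/b$ whenever a $\lambda$-stable mechanism $\mathcal M$ has error $D$ under $\mu$.

Let $X\sim\mu$ and $Y=\mathcal M(X)$. Fix an output $y$ of probability $p>0$. Put $g(x)=\mathcal M(x,\{y\})$ and $r=4\,\mathbb E[\|X-y\|\mid Y=y]$. Stability and Markov's inequality give
$$V(g)\le(e^\lambda-1)p,\qquad\int_{B(y,r)}g\,d\mu\ge3p/4.$$

We claim that, for every $R\ge0$,
$$\Lambda:=\frac{\mu(B(y,R))}{\mu(B(y,r))}\le8e^{2b(R+r)}.\tag{7}$$
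We may assume that $\Lambda\ge4$. The measures $\rho_0=\mu|_{B(y,r)}$ and $\rho_1=\Lambda^{-1}\mu|_{B(y,R)}$ have equal mass, and $W_\infty(\rho_0,\rho_1)\le R+r$. Lemma 3.2, with $\tau=1/\Lambda$ and $N=\lceil(R+r)/W\rceil$, gives
$$\frac p2\le\int g\,d(\rho_0-\rho_1)\le\frac{(e^\lambda-1)p}{\Lambda^{1/N}-1}.$$
Hence $\Lambda^{1/N}\le2e^\lambda-1\le e^{2\lambda}$. This proves (7), because $e^{2\lambda}\le8$.

By (7),
$$Z_{3b}(y)=\int_0^\infty3be^{-3bR}\mu(B(y,R))\,dR\le24e^{2br}\mu(B(y,r)).$$
Also $Z_{4b}(y)\ge e^{-4br}\mu(B(y,r))$. Thus $\ell(y)\le6r+(\ln24)/b\le 6r+4/b$. Averaging over $y$ gives $\mathbb E\,\ell(Y)\le24D+4/b$. Finally,
$$\mathbb E\,\ell(X)\le\mathbb E\,\ell(Y)+7D\le31D+4/b.\qquad∎$$
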